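# How Many Rounds of Screening Are Needed in the Heteroscedastic Accelerated Failure Time Model

Claude

*Autonomous unpublished manuscript*

**Abstract** High-dimensional methods for censored median regression often begin with marginal estimates and refine them a few times. We determine how many rounds are needed to find all coefficients of size at least $\eta$. Put $L=\log(1/\eta)$. With independent centered covariates, iterative screening needs order $L$ rounds if the conditional error density is continuous and bounded away from zero and infinity near the median. It needs order $L/\log L$ rounds if the density is also Hölder of order $\alpha>0$. These lower bounds hold for every score and every sample size, provided that the number of covariates kept per round is small compared with $d/L^2$, where $d$ is the dimension. For procedures using polynomially many arbitrary averages of inverse polynomial accuracy (statistical queries), with $\eta\ge 1/d$, the answers are order $L$ and $\log L/\log(1+\alpha)+O(1)$. All lower bounds use independent uniform covariates and $O(L)$ nonzero coefficients. Kaplan–Meier weighted algorithms attain them when the covariates are bounded and sub-Gaussian, censoring is completely random, the conditional medians lie within follow-up, and the sample size exceeds $\eta^{-2}\log d$ by powers of $L$ and of the sparsity.

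**Keywords** Heteroscedastic errors, Kaplan–Meier estimator, least absolute deviation, lower bounds, marginal screening, statistical queries

**MR(2010) Subject Classification** 62N01, 62J07, 68Q32

## 1 Introduction

When covariates outnumber subjects, the first look at the data is usually marginal. Examples include sure independence screening and its iterated and conditional forms (Fan and Lv [8]; Barut et al. [3]), screening for quantiles (He et al. [9]; Wu and Yin [22]), screening for censored responses (Song et al. [18]), and the adaptive Lasso with marginal weights (Huang et al. [10]). The guarantees for these methods rest on conditions ensuring that the important covariates show up in the scores.

Wang, Wu and Yang [20] proposed an adaptive penalized weighted least absolute deviation (APWLAD) estimator for the accelerated failure time (AFT) model, in order to accommodate outliers and heteroscedastic errors. They proved its oracle property in fixed dimension. In high dimensions they start from marginal estimates and replace the absolute loss by a quadratic approximation. They give no theory for this algorithm, and test it with independent covariates and errors independent of the covariates.

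In that setting $T-\beta_jX_j$ is independent of $X_j$, so the marginal median regression has slope exactly $\beta_j$. For mean regression with independent covariates, the marginal slopes are correct under any form of heteroscedasticity. It is natural to hope that one round, or a fixed number of rounds, also suffices for the heteroscedastic median model. We show that this is false and find the correct number. With $L=\log(1/\eta)$, and under the conditions of Section 3, it is as follows.

| Error density near the median | Screening, independent covariates | Arbitrary averages |
|---|---|---|
| continuous, bounded above and below | $\asymp L$ | $\asymp L$ |
| also Hölder of order $\alpha>0$ | $\asymp L/\log L$ | $\log L/\log(1+\alpha)+O(1)$ |

Iterative algorithms of related kinds are known. Jain et al. [11] analyzed iterative hard thresholding. Chen et al. [5] showed that repeated quadratic approximation of the quantile loss succeeds in doubly logarithmically many rounds. The known lower bounds are of a different type. Nemirovski [14], Smith et al. [17] and Arjevani et al. [2] bound the rounds of algorithms that receive local information about an objective function, and [2] obtains a doubly logarithmic term. Dagan and Feldman [6] allow arbitrary statistical queries and rule out a single round for convex linear models, with a worst-case design. Diakonikolas et al. [7] prove query lower bounds for regression with contaminated responses, which concern accuracy and not rounds. We know of no earlier lower bound for median regression that grows with the accuracy and covers arbitrary scores or arbitrary averages.

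This paper makes two contributions. The first is a pair of constructions in which the error law hides each important covariate behind the previous one, although the covariates are independent and the median is exactly linear. The second is a pair of censored-data algorithms that match the resulting bounds.

Several ideas are borrowed. Chains of hidden coordinates occur in the tridiagonal example of Nesterov [15] and the staircase functions of Abbe et al. [1]. The orthogonality argument for queries goes back to Kearns [12]. Our screening upper bound adapts the superlinear convergence of conjugate gradients (Winther [21]).

Section 2 describes the model and the two classes of procedures. Section 3 states the results and Section 4 gives the algorithms. Section 5 contains an example in which marginally initialized APWLAD selects the wrong model. Section 6 discusses limitations, and the Appendix contains the proofs.

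## 2 Method

Let $T$ and $C$ be the transformed failure and censoring times, and suppose that
$$T=\beta_0^\top X+\varepsilon,\qquad X\in\mathbb R^d. \tag{2.1}$$
We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=T\wedge C$ and $\delta=I(T\le C)$. Throughout, $C$ is independent of $(T,X)$. Write $S$ for the support of $\beta_0$ and $\|\cdot\|$ for the Euclidean norm. A vector is $k$-sparse if it has at most $k$ nonzero entries.

Order the observations by $Y$. The Kaplan–Meier weights are
$$w_i=\frac{\delta_{(i)}}{n-i+1}\prod_{j<i}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_{(j)}}.$$
The APWLAD estimator minimizes
$$\sum_{i=1}^n w_i|Y_{(i)}-b^\top X_{(i)}|+\sum_{j=1}^d p'_{\lambda_n}(|\beta^0_j|)\,|b_j|, \tag{2.2}$$
where $\beta^0$ is an initial estimate and $p'_\lambda(t)=0$ for $t\ge a\lambda$, with $a$ a constant.

**Screening procedures.** A screening procedure of width $M$ builds sets $\emptyset=A_0\subset A_1\subset\cdots$ of retained covariates. In round $l$, every $j\notin A_{l-1}$ receives a score. The score may be any measurable function of:

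- the label $j$ and the $j$th column of the design;
- the responses $(Y_i,\delta_i)_{i\le n}$;
- the earlier sets and the columns in $A_{l-1}$;
- an external random seed.

The $M$ highest scorers are added, with ties broken by label. Any computation on the retained columns is free. This class contains marginal, conditional and iterated screening with any utility, as well as forward regression and iterative hard thresholding.

**Averaging procedures.** These are the statistical query algorithms of [12], organized in rounds. In each round the procedure submits a list of functions $\phi(T,X)$ with $|\phi|\le1$. The list may depend on a random seed and on the answers from earlier rounds. For each function the procedure receives a number within $\xi$ of $E\phi(T,X)$, and it must succeed for all such answers. We call $\xi$ the tolerance.

The expectation of a bounded function of $(Y,\delta,X)$ has this form. So do gradients, weighted Gram matrices and higher moment tensors at the current fit, after scaling. In particular, one quadratic approximation of the loss costs one round, however it is then minimized.

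## 3 Asymptotic Properties

Fix $\alpha\ge0$ and put $p=\lceil\alpha\rceil$. We use the following conditions.

**(A1)** $|X_j|\le1$ for all $j$. For all $v\in\mathbb R^d$ and $u\ge1$, $E(v^\top X)^2\ge\kappa\|v\|^2$ and $(E|v^\top X|^u)^{1/u}\le\sigma\sqrt u\,\|v\|$.

**(A2)** Given $X=x$, the error has median zero and a density $f(\cdot|x)$. On $[-r,r]$ this density is continuous and lies between $f_0>0$ and $f_1$. If $\alpha>0$, its derivatives up to order $p-1$ are bounded there by $f_1$, and the one of order $p-1$ is Hölder with exponent $\alpha-p+1$ and constant $f_1$.

**(A3)** $|S|\le s$, $\|\beta_0\|\le B$, $\min_{j\in S}|\beta_{0j}|\ge\eta$, and $\beta_0^\top X\le\tau-r$ almost surely.

**(A4)** $\Pr(Y>\tau)\ge\pi_0>0$, and $C$ has no atoms in $(-\infty,\tau]$.

Constants, including those implied by $\lesssim$, depend only on $\alpha,\kappa,\sigma,r,f_0,f_1,B,\pi_0$, and on the exponent $K$ where it appears. We write $L=\log(1/\eta)$ and assume throughout that $\eta$ is below a small constant.

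The lower bounds hold on a small subclass. Let $\mathcal U_\alpha(s,\eta)$ consist of the laws that satisfy (A1)–(A3) with independent uniform covariates on $[-1,1]$ and
$$r=\tfrac12,\quad f_0=\tfrac14,\quad f_1=B=1,\quad \tau=\tfrac23,\quad |T|\le2,\quad \Pr(T>\tau)\ge\tfrac1{14}.$$

**Lemma 3.1 (Hidden chain)** *There is an absolute constant $\theta>0$ with the following property. Let $2\le R\le d$. The class $\mathcal U_0(R,\theta^R)$, and the class $\mathcal U_\alpha(R,(24R)^{-R})$ for every $\alpha>0$, contains a law with $S=\{1,\dots,R\}$ such that*
$$X_j\ \text{ is independent of }\ (T,X_1,\dots,X_{j-2}),\qquad j=2,\dots,R. \tag{3.1}$$
*The covariates outside $S$ are independent of $(T,X_1,\dots,X_R)$.*

Thus every important covariate except the first is independent of the survival time. In the law used for $\alpha>0$, the error density is constant on $[-r,r]$, so roughness is not the cause.

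Define $R_\alpha=L$ if $\alpha=0$, and $R_\alpha=L/\log L$ if $\alpha>0$.

**Theorem 3.2 (Lower bound for screening)** *There is $c>0$ such that the following holds with $R=\lfloor cR_\alpha\rfloor$, whenever $R\le s\le d$. For every $n$, every law of $C$ and every screening procedure of width $M$, some law in $\mathcal U_\alpha(s,\eta)$ satisfies*
$$\Pr(S\subset A_{R-1})\le R^2M/d.$$

Since $n$ is unrestricted, more data cannot replace more rounds. The next theorem allows statistics that involve all covariates at once.

**Theorem 3.3 (Lower bound for averages)** *Fix an integer $K\ge1$. There are constants $c,c'>0$ such that the following holds for large $d$ and $\eta\ge1/d$. Put*
$$R=\lfloor cL\rfloor\quad(\alpha=0),\qquad R=\Big\lfloor\frac{\log L}{\log(1+\alpha)}-c'\Big\rfloor\quad(\alpha>0),$$
*and let $s\ge(3K+1)R$. Consider any averaging procedure with $R-1$ rounds, at most $d^K$ queries and tolerance $d^{-K}$. For some law in $\mathcal U_\alpha(s,\eta)$ and some admissible answers, it outputs $S$ with probability at most $d^{-1/2}$.*

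An estimate with maximum error below $\eta/2$ determines $S$, so the same bound applies to estimation. Both lower bounds are attained.

**Theorem 3.4 (Upper bound for averages)** *Assume (A1)–(A3). Algorithm 1 of Section 4 uses $O(L)$ rounds if $\alpha=0$, and at most $\log L/\log(1+\alpha)+O(1)$ rounds if $\alpha>0$. It makes $O(d^{p+1})$ queries per round. For suitable constants $c,c'$, its output satisfies $\|\tilde\beta-\beta_0\|\le\eta/4$, so that $S=\{j:|\tilde\beta_j|>\eta/2\}$, in each of the following cases.*

(1) *The answers have tolerance $\xi\le c\eta s^{-(p+1)/2}$.*

(2) *The answers are the Kaplan–Meier averages (4.1), (A4) holds, and $n\ge c's^{p+2}\eta^{-2}\log d$. Here the conclusion holds with probability at least $1-2/d$.*

For $K\ge p+2$, Algorithm 1 belongs to the class in Theorem 3.3. When $\alpha>0$, the optimal number of rounds is therefore known up to an additive constant. When $0<\alpha\le1$, quadratic approximation attains it.

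**Theorem 3.5 (Upper bound for screening)** *Assume (A1)–(A4). If $\alpha>0$, assume also that the covariates are independent with mean zero. There is a constant $c'$ such that, if $n\ge c's^2L^6\eta^{-2}\log d$, then Algorithm 2 of Section 4 retains all of $S$ within $O(R_\alpha)$ rounds with probability at least $1-2/d$. It is a screening procedure of width $O(sL)$.*

For instance, let $\eta=n^{-u}$ with $0<u<1/2$, let $s$ be a large multiple of $\log n$, and let $n\le d\le n^{O(1)}$. All four theorems then apply. With a Hölder density, screening takes order $\log n/\log\log n$ rounds, whereas averaging takes $\log\log n/\log(1+\alpha)+O(1)$ rounds.

## 4 Computation

For a multiset $J$ of coordinates, write $X^J=\prod_{j\in J}X_j$. The algorithms use only the queries
$$\mu_J(b,y)=E\big[X^J\{I(T\le(b^\top X+y)\wedge\tau)-\tfrac12\}\big].$$
With censored data these are answered by
$$\hat\mu_J(b,y)=\sum_{i=1}^n w_iX_{(i)}^J\,I\{Y_{(i)}\le(b^\top X_{(i)}+y)\wedge\tau\}-\frac1{2n}\sum_{i=1}^nX_i^J. \tag{4.1}$$
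Only the weights up to time $\tau$ enter, so no condition on the tails is needed. Let $\hat V(b)$ have coordinates $\hat\mu_{\{j\}}(b,0)$, and let $H_k$ keep the $k$ entries of largest magnitude.

**Tuning parameters.** The level $k$ is a constant multiple of $s$. The step $\gamma$ and the numbers $h_0$, $c_1$, $t_0$ are constants. All are fixed in the Appendix. A *marginal step* is the update $b\leftarrow H_k(b-\gamma\hat V(b))$. It costs one round in either class of procedures.

**Algorithm 1.** Start at $b=0$. If $\alpha=0$, take $O(L)$ marginal steps and stop. If $\alpha>0$, take a constant number of marginal steps, set $h=h_0$, and repeat the following while $h>\eta/4$.

1. Put $\bar b=b$. In one round, obtain $\hat\mu_J(\bar b,\nu h)$ for $\nu=0,\dots,p$ and $|J|\le p+1$.
2. Let $\psi_0,\dots,\psi_p$ be the Lagrange polynomials for the nodes $0,\dots,p$. Expand
$$\sum_{\nu=0}^pE\Big[X\,\psi_\nu\Big(\frac{(b-\bar b)^\top X}{h}\Big)\big\{I(T\le(\bar b^\top X+\nu h)\wedge\tau)-\tfrac12\big\}\Big] \tag{4.2}$$
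in monomials of $X$, and replace each $\mu_J$ by $\hat\mu_J$. Call the resulting polynomial map $\tilde V(b)$.
3. Without further queries, apply $b\leftarrow H_k(b-\gamma\tilde V(b))$ a total of $O(L)$ times.
4. Set $h\leftarrow\max(c_1h^{1+\alpha},\eta/4)$.

The output $\tilde\beta$ is the final $b$. For $p=1$, $\tilde V$ is the gradient of a quadratic function.

**Algorithm 2.** Take the width $M$ to be a large multiple of $sL$. If $\alpha=0$, take $O(L)$ marginal steps from zero. If $\alpha>0$, perform $R=O(L/\log L)$ stages, each as follows.

1. Among vectors $b$ supported on the retained set $A$, choose one that minimizes $\|\hat V(b)_A\|$ to within the number $\zeta$ given in the Appendix.
2. Retain the $M$ new covariates with the largest $|\hat V_j(b)|$.
3. Take $t_0$ marginal steps from $H_k(b)$.

In each marginal step we retain the $M$ new covariates with the largest $|\hat V_j|$. Since $M\ge k$, the updated vector is computable from the retained columns.

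## 5 An Example

The following example can be worked out exactly. Let the $d\ge2$ covariates be independent and uniform on $[-1,1]$, and let there be no censoring. For $\vartheta\in[0,1/4]$, put
$$m=X_1+\vartheta X_2,\qquad g=1-\tfrac34X_1X_2.$$
Given $X$, let $T$ have density $g/12$ on $[-2,2]$. Spread mass $\frac12-g(2+m)/12$ uniformly on $[-3,-2)$, and mass $\frac12-g(2-m)/12$ uniformly on $(2,3]$. Both masses are positive and the conditional median is $m$. Conditions (C1)–(C5) of [20] hold.

For $|t|\le2$ we have $\Pr(T\le t|X)=\frac12+g(t-m)/12$. Also $E(g|X_2)=1$ and $E(gm|X_2)=(\vartheta-\frac14)X_2$. The marginal median slope of $X_2$ is therefore $\vartheta-\frac14$.

If $\vartheta=\frac14$, then $X_2$ is independent of $T$, although its coefficient is a quarter of the leading one.

If $\vartheta=0$, the marginal estimates of the first two coefficients converge to $1$ and $-\frac14$. For any $\lambda_n\to0$, both penalties in (2.2) then vanish with probability tending to one. Suppose that a minimizer has the correct support $\{1\}$. Its first coordinate $\hat b$ is then a least absolute deviation fit of $T$ on $X_1$. Almost surely at most one residual is zero, so optimality in the second coordinate forces
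$$\Big|\sum_iX_{i2}\,\mathrm{sgn}(T_i-\hat bX_{i1})\Big|\le1.$$
By the usual linearization of the score (Koenker [13, Chapter 4]), this sum equals $\sum_i(X_{i2}-uX_{i1})\,\mathrm{sgn}(\varepsilon_i)+o_P(\sqrt n)$ for a constant $u$. After division by $\sqrt n$ it has a nondegenerate normal limit. Hence marginally initialized APWLAD selects the correct model with probability tending to zero. This does not contradict the fixed-dimension theorem of [20], whose initial estimate is the joint fit.

## 6 Remark

With independent covariates, heteroscedasticity does not disturb marginal mean regression, but it makes the selection problem for the median sequential. Some limits of this conclusion should be noted.

The lower bounds count rounds within the two stated classes. They do not bound the running time of methods with unrestricted access to the sample, such as linear programming. As usual for statistical queries, Theorem 3.3 allows the worst answers within the tolerance. The hard models have coefficients of very different sizes. Finally, the algorithms take $s$, $\eta$ and the model constants as inputs, and we have not optimized the powers of $s$ and $L$ in the sample sizes.

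## References

[1] Abbe, E., Boix-Adserà, E., Misiakiewicz, T.: The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. *Conference on Learning Theory* (2022)

[2] Arjevani, Y., Shamir, O., Shiff, R.: Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*, **178**, 327–360 (2019)

[3] Barut, E., Fan, J., Verhasselt, A.: Conditional sure independence screening. *Journal of the American Statistical Association*, **111**, 1266–1277 (2016)

[4] Bitouzé, D., Laurent, B., Massart, P.: A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **35**, 735–763 (1999)

[5] Chen, X., Liu, W., Zhang, Y.: Quantile regression under memory constraint. *The Annals of Statistics*, **47**, 3244–3273 (2019)

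[6] Dagan, Y., Feldman, V.: Interaction is necessary for distributed learning with privacy or communication constraints. *ACM Symposium on Theory of Computing* (2020)

[7] Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., Xie, D.: Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228 (2026)

[8] Fan, J., Lv, J.: Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, **70**, 849–911 (2008)

[9] He, X., Wang, L., Hong, H. G.: Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. *The Annals of Statistics*, **41**, 342–369 (2013)

[10] Huang, J., Ma, S., Zhang, C. H.: Adaptive Lasso for sparse high-dimensional regression models. *Statistica Sinica*, **18**, 1603–1618 (2008)

[11] Jain, P., Tewari, A., Kar, P.: On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems*, **27** (2014)

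[12] Kearns, M.: Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, **45**, 983–1006 (1998)

[13] Koenker, R.: Quantile Regression, Cambridge University Press, Cambridge, 2005

[14] Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, **10**, 451–463 (1994)

[15] Nesterov, Y.: Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004

[16] Satten, G. A., Datta, S.: The Kaplan–Meier estimator as an inverse-probability-of-censoring weighted average. *The American Statistician*, **55**, 207–210 (2001)

[17] Smith, A., Thakurta, A., Upadhyay, J.: Is interaction necessary for distributed private learning? *IEEE Symposium on Security and Privacy* (2017)

[18] Song, R., Lu, W., Ma, S., Jeng, X. J.: Censored rank independence screening for high-dimensional survival data. *Biometrika*, **101**, 799–814 (2014)

[19] Van der Vaart, A. W., Wellner, J. A.: Weak Convergence and Empirical Processes, Springer, New York, 1996

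[20] Wang, M. Q., Wu, Y. S., Yang, Q. L.: Adaptive penalized weighted least absolute deviations estimation for the accelerated failure time model. *Acta Mathematica Sinica, English Series*, **36**, 812–828 (2020)

[21] Winther, R.: Some superlinear convergence results for the conjugate gradient method. *SIAM Journal on Numerical Analysis*, **17**, 14–17 (1980)

[22] Wu, Y., Yin, G.: Conditional quantile screening in ultrahigh-dimensional heterogeneous data. *Biometrika*, **102**, 65–76 (2015)

## Appendix

### Proof of Lemma 3.1

We give two constructions. The first is stated for every $\alpha\ge0$ and every block size $q$, because Theorem 3.3 needs it in that form.

*First construction.* Let $B_1,\dots,B_R$ be disjoint sets of $q$ coordinates. For a small $\theta\le1/24$, depending only on $\alpha$, put
$$U_l=\sum_{j\in B_l}X_j,\qquad a_1=\frac1{24q},\qquad a_l=\frac\theta q\,a_{l-1}^{1+\alpha},\qquad m_l=\sum_{i\le l}a_iU_i,\qquad m_0=0.$$
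Then $q\sum_l a_l\le1/12$.

Fix a smooth function $\omega$ of period 2 and mean zero, with $\omega=1$ on $[-\frac12,\frac12]$. Fix a smooth $\chi$ that equals 1 on $[-2,2]$ and vanishes outside $[-3,3]$. For $2\le l\le R$, define
$$\Psi_l(t)=a_lU_l\;\omega\Big(\frac{t-m_{l-1}}{a_{l-1}}\Big)\;\chi\Big(\frac{t-m_{l-2}}{qa_{l-1}}\Big),$$
and set
$$\Pr(T\le t|X)=\frac{1+t-m_1}2-\frac12\sum_{l=2}^R\Psi_l(t),\qquad|t-m_1|\le1. \tag{A.1}$$

The function $\Psi_l$ vanishes outside $I_l=\{|t-m_{l-2}|\le3qa_{l-1}\}$. It equals the constant $a_lU_l$ on $I_l^*=\{|t-m_{l-1}|\le a_{l-1}/2\}$. Since $6qa_l\le a_{l-1}$,
$$[-\tfrac18,\tfrac18]=I_2\supset I_2^*\supset I_3\supset\cdots\supset I_R^*\ni m_R.$$
The derivatives of $\Psi_l$ vanish outside $I_l\setminus I_l^*$. At any $t$, therefore, at most one $\Psi_l$ has a nonzero derivative of some order.

For each fixed $i$, $|\Psi_l^{(i)}|\lesssim\theta a_{l-1}^{1+\alpha-i}$. For small $\theta$ we get $|\Psi_l'|\le\frac12$, so (A.1) is a distribution function with density in $[\frac14,\frac34]$ on $[m_1-1,m_1+1]$. If $\alpha>0$, put $\nu=\alpha-p+1\in(0,1]$. The derivatives of $\Psi_l$ up to order $p$ are $\lesssim\theta$, and
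$$|\Psi_l^{(p)}(t)-\Psi_l^{(p)}(t')|\lesssim\theta\min\{a_{l-1}^\nu,\ a_{l-1}^{\nu-1}|t-t'|\}\le\theta|t-t'|^\nu.$$
At most two indices $l$ contribute for a given pair $t,t'$. This gives the smoothness in (A2) for small $\theta$.

On $I_R^*$, the right side of (A.1) equals $\frac12+(t-m_R)/2$. The conditional median is thus $m_R$, and the law belongs to $\mathcal U_\alpha(qR,a_R)$.

For $j\in B_{l-1}$, $\Psi_l$ depends on $X_j$ only through $\omega((t-m_{l-2})/a_{l-1}-U_{l-1})$, and $X_j$ is uniform over a full period. Consequently,
$$\int_{-1}^1\Psi_l\,dx_j=\int_{-1}^1\Psi_l'\,dx_j=0\qquad\text{for every }j\in B_{l-1}. \tag{A.2}$$

Now take $\alpha=0$, $q=1$ and $B_l=\{l\}$, so that $a_R\ge\theta^R$. Integrate (A.1) over $X_{j-1},X_{j+1},\dots,X_R$. The term $\Psi_j$ disappears by (A.2). Each $\Psi_l$ with $l>j$ disappears because it is linear in $X_l$. The remaining terms do not involve $X_j$. This proves (3.1) for $\alpha=0$.

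*Second construction.* Put $\varrho=1/(8R)$. Let
$$g_l=\sum_{\mathcal M}\ \prod_{\{i,i+1\}\in\mathcal M}(-\varrho X_iX_{i+1}),$$
where $\mathcal M$ runs over all sets of disjoint adjacent pairs in $\{1,\dots,l\}$, including the empty set. Write $g=g_R$. Then $|g-1|\le(1+\varrho)^{R}-1<1/7$.

Put $u=\varrho/3$, $z_{R+1}=0$ and $z_j=u/(1-uz_{j+1})$, so that $u\le z_j\le2u$ for $j\le R$. Set $a_1=1/24$ and $a_j=z_ja_{j-1}$. Then $a_{R+1}=0$, $a_R\ge(24R)^{-R}$, $\sum_j a_j\le1/12$, and
$$a_j=u(a_{j-1}+a_{j+1}),\qquad2\le j\le R. \tag{A.3}$$

Let $m=\sum_{j\le R}a_jX_j$. Give $T$ the conditional density
$$\begin{cases}\frac12-\frac g2(\frac34+m),&-\frac74\le t<-\frac34,\\ g/2,&|t|\le\frac34,\\ \frac12-\frac g2(\frac34-m),&\frac34<t\le\frac74.\end{cases}$$
These values are positive, since $\frac47\cdot\frac56<\frac12$. The median is $m$, and the error density equals $g/2$ on $[-\frac12,\frac12]$. Also $\Pr(T>\frac23|X)\ge\frac12-\frac47\cdot\frac34=\frac1{14}$. So the law lies in $\mathcal U_\alpha(R,(24R)^{-R})$ for every $\alpha$.

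The density is affine in $(g,gm)$. It suffices to show that both functions lose their dependence on $X_j$ upon integration over $X_{j-1},X_{j+1},\dots,X_R$. A monomial vanishes if some integrated variable occurs in it exactly once. Every monomial of $g$ containing $X_j$ also contains a neighbor of $X_j$, and so vanishes.

In $gm=\sum_ia_iX_ig$, two kinds of monomials containing $X_j$ survive.

- Those with $i=j$ and all pairs inside $\{1,\dots,j-2\}$.
- Those with $i=j\pm1$, the pair $\{i,j\}$ present, and all other pairs inside $\{1,\dots,j-2\}$.

Since $EX_i^2=1/3$, their total is $X_jg_{j-2}(a_j-ua_{j-1}-ua_{j+1})$. This is zero by (A.3). □

### Proof of Theorem 3.2

For small $c$, the law in Lemma 3.1 belongs to $\mathcal U_\alpha(s,\eta)$. We may assume that $R^2M<d$, and hence $R\le d/2$. Place the chain covariates at distinct uniformly random positions $\pi(1),\dots,\pi(R)$. Call round $l$ *early* if it retains some $\pi(j)$ with $j>l$.

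Fix $l<j\le R$. Consider the auxiliary run of the procedure in which the columns $\pi(i)$ with $i\ge l$ and $i\ne j$ are deleted. By (3.1), column $\pi(j)$ is independent of all other data in this run, and it has the same law as an inactive column. Given $(\pi(i))_{i\ne j}$, the auxiliary run is therefore independent of $\pi(j)$, which is uniform on $d-R+1$ positions. The auxiliary run retains $\pi(j)$ in round $l$ with probability at most $M/(d-R+1)$.

Suppose that $l$ is the first early round of the real run, and that it retains $\pi(j)$. No deleted column was retained before round $l$. Removing candidates that were not chosen does not change the top $M$, so the two runs agree through round $l-1$. In round $l$ the auxiliary run has the same scores and fewer candidates, so it also retains $\pi(j)$.

Summing over $l<j$, an early round occurs with probability at most
$$\frac{R(R-1)M}{2(d-R+1)}\le\frac{R^2M}d.$$
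Without an early round, $\pi(R)\notin A_{R-1}$. Some fixed placement satisfies the same bound as the average. □

### Proof of Theorem 3.3

Use the first construction with $q=3K+1$. If $\alpha=0$, then $a_R\ge(\theta/q)^R\ge\eta$ for small $c$. If $\alpha>0$, the numbers $\tilde a_l=(\theta/q)^{1/\alpha}a_l$ satisfy $\tilde a_l=\tilde a_{l-1}^{1+\alpha}$. Hence
$$a_R\ge\tilde a_1^{\,(1+\alpha)^{R-1}}\ge\eta$$
for large $c'$. In both cases the law is in $\mathcal U_\alpha(s,\eta)$, and $R\lesssim\log d$.

Take $R$ disjoint groups of $\lfloor d/R\rfloor$ coordinates. Independently for each $l$, choose $B_l$ uniformly among the $N=\binom{\lfloor d/R\rfloor}{q}$ subsets of size $q$ in group $l$. Let $E_l$ denote expectation under (A.1) with the sum stopped at $l$. It depends only on $B_1,\dots,B_l$, and $E_R$ is the true expectation. With
$$\langle\phi,\psi\rangle=E\int_{-1/8}^{1/8}\phi(t,X)\psi(t,X)\,dt,$$
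we have
$$E_R\phi-E_l\phi=-\frac12\sum_{i>l}\langle\phi,\Psi_i'\rangle. \tag{A.4}$$

Consider the ideal run in which round $l$ is answered by $E_l$. A query $\phi$ of round $l$ depends only on the seed and on $B_1,\dots,B_{l-1}$. Fix $i>l$, and condition on the seed and on all blocks except $B_{i-1}$. Then $\phi$ is fixed.

The $N$ possible functions $\Psi_i'$ are pairwise orthogonal. Indeed, for two choices of $B_{i-1}$, integrate first over a coordinate that belongs to only one of them and apply (A.2). These functions and $\phi$ have norm at most one. By Bessel's inequality, the squares of the $N$ inner products sum to at most one. Thus, with $\xi=d^{-K}$,
$$\Pr\big(|\langle\phi,\Psi_i'\rangle|>\xi/R\big)\le\frac{R^2}{N\xi^2}.$$
By (A.4) and a union bound, all ideal answers are admissible except with probability $R^3d^{3K}/N$.

In the real run, answer round $l$ by $E_l\phi$ when this is admissible, and by $E_R\phi$ otherwise. The two runs coincide outside the exceptional event. The ideal output after $R-1$ rounds is independent of $B_R$, so it equals $S$ with probability at most $1/N$. The real success probability is at most
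$$\frac{R^3d^{3K}+1}N\lesssim\frac{R^{q+3}}d,$$
which is below $d^{-1/2}$ for large $d$. Some fixed choice of blocks satisfies this bound. □

### Auxiliary lemmas

Put $m=\beta_0^\top X$ and
$$\Phi(t)=\Pr(T\le t\wedge\tau|X)-\tfrac12,\qquad V(b)=E[X\Phi(b^\top X)],\qquad\Delta=b-\beta_0.$$
Let $\|z\|_{(j)}$ be the Euclidean norm of the $j$ entries of $z$ of largest magnitude.

**Lemma A.1** *Assume (A1)–(A3). There are constants $\mu,\Lambda>0$ such that, for all $b$,*
$$\Delta^\top V(b)\ge\mu\|\Delta\|\min(\|\Delta\|,1),\qquad\|V(b)\|\le\Lambda\min(\|\Delta\|,1). \tag{A.5}$$
*For every constant $D\ge1$, one can choose constants $\gamma>0$ and $\rho<1$, and a constant multiple $k$ of $s$, with the following property. If $b$ is $k$-sparse, $\|\Delta\|\le D$ and $\|v-V(b)\|_{(3k)}\le e$, then*
$$\|H_k(b-\gamma v)-\beta_0\|\le\rho\|\Delta\|+2\gamma e. \tag{A.6}$$

*Proof.* The function $\Phi$ is nondecreasing, $\Phi(m)=0$, and $m+r\le\tau$. Hence
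$$f_0\min(|u|,r)\le|\Phi(m+u)|\lesssim\min(|u|,1).$$
By (A1) and the Paley–Zygmund inequality, $|\Delta^\top X|\ge\sqrt{\kappa/2}\,\|\Delta\|$ with probability bounded below by a constant. This gives the first part of (A.5). The second part follows from the Cauchy–Schwarz inequality.

For a vector $z$, let $I$ be the set kept by $H_k$. Then $H_k(z)-\beta_0=(z-\beta_0)_{I\cup S}-z_{S\setminus I}$. Every entry of $z_{S\setminus I}$ is at most every entry of $z_{I\setminus S}$ in magnitude, so $\|z_{S\setminus I}\|^2\le\frac s{k-s}\|z_{I\setminus S}\|^2$. Therefore
$$\|H_k(z)-\beta_0\|\le\Big(1+\sqrt{\tfrac s{k-s}}\Big)\|(z-\beta_0)_{I\cup S}\|. \tag{A.7}$$

Take $\gamma=\mu/(D\Lambda^2)$. By (A.5), $\|\Delta-\gamma V(b)\|^2\le\{1-\mu^2/(D\Lambda)^2\}\|\Delta\|^2$. Apply (A.7) to $z=b-\gamma v$, with $k/s\ge2$ large enough that the product of the two factors is below one. □

We use (A.6) in the following form. Suppose that a $k$-sparse start has error at most $h\le D$. Suppose also that the score error is at most $e$ at all $k$-sparse points within $h$ of $\beta_0$, where $2\gamma e\le(1-\rho)h$. Then all iterates stay within $h$ of $\beta_0$, and the error after $t$ steps is at most
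$$\rho^th+\frac{2\gamma e}{1-\rho}. \tag{A.8}$$

**Lemma A.2** *Assume (A1), (A2) and (A4), and let $k'\log d/n$ be below a small constant, where $k'\ge1$. With probability at least $1-2/d$,*
$$|\hat\mu_J(b,y)-\mu_J(b,y)|\lesssim\sqrt{k'\log d/n}$$
*simultaneously for all $k'$-sparse $b$, all $y$ and all $|J|\le p+1$.*

*Proof.* Let $G(t)=\Pr(C>t)$, and let $\hat G$ be its Kaplan–Meier estimator. Almost surely there are no ties up to $\tau$, and there $w_i=\delta_{(i)}/\{n\hat G(Y_{(i)}-)\}$ by [16]. The inequality of [4] states that, for an absolute constant $c_*$,
$$\Pr\Big(\sqrt n\sup_t\Pr(T>t)\,|\hat G(t)-G(t)|>x\Big)\le2.5\,e^{-2x^2+c_*x}.$$
By (A4), outside an event of probability $1/d$, replacing $\hat G$ by $G$ changes every $\hat\mu_J$ by $O(\sqrt{\log d/n})$. After this replacement, $\hat\mu_J$ is an average of bounded independent terms with mean $\mu_J$.

Fix $J$ and a support of size $k'$. The terms depend on $(b,y)$ only through the indicator of a half-space in $\mathbb R^{k'+1}$. For a bounded function multiplied by the indicators of a class of Vapnik–Chervonenkis dimension $O(k')$, the expected uniform deviation is $O(\sqrt{k'/n})$ [19, Theorems 2.6.7 and 2.14.1]. McDiarmid's inequality and a union bound over at most $d^{k'}(d+1)^{p+1}$ choices finish the proof. □

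### Proof of Theorem 3.4

Part (2) follows from part (1) and Lemma A.2 with $k'=k$. For part (1), apply Lemma A.1 with $D=\max(B,1)$. A marginal step has $e\le\sqrt{3k}\,\xi$, so (A.8) settles the case $\alpha=0$. It also shows that a constant number of steps brings the error below any given constant $h_0$.

Let $\alpha>0$. For fixed $X$, let $P$ be the Taylor polynomial of degree $p$ of $u\mapsto\Phi(m+u)$ at zero, and put $Q(u)=\Phi(m+u)-P(u)$. Then
$$|Q(u)|\lesssim|u|^{1+\alpha}\qquad\text{for all }u\in\mathbb R. \tag{A.9}$$
For $|u|\le r$ this follows from (A2). For $|u|>r$ it holds because $\Phi$ and the coefficients of $P$ are bounded and $p\le1+\alpha$.

Suppose that $\bar b$ and $b$ are $k$-sparse and within $h$ of $\beta_0$. Lagrange interpolation reproduces $P$. Hence (4.2) minus $V(b)$ equals $E[XZ]$, where
$$Z=\sum_{\nu=0}^p\psi_\nu\Big(\frac{(b-\bar b)^\top X}h\Big)Q\big((\bar b-\beta_0)^\top X+\nu h\big)-Q(\Delta^\top X).$$
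By (A1), (A.9) and Hölder's inequality, $(EZ^2)^{1/2}\lesssim h^{1+\alpha}$. Therefore $\|E[XZ]\|\lesssim h^{1+\alpha}$.

In each coordinate of (4.2), the absolute values of the coefficients of the $\mu_J$ sum to
$$O\big((1+\|b-\bar b\|_1/h)^p\big)=O(k^{p/2}).$$
It follows that
$$\|\tilde V(b)-V(b)\|_{(3k)}\lesssim h^{1+\alpha}+k^{(p+1)/2}\xi.$$

Choose $c_1\ge1$ large and $c$ small, so that the last term of (A.8) is at most $c_1h^{1+\alpha}/2+\eta/16$. Put $h_0=c_1^{-1/\alpha}/3$. For $\eta/4<h\le h_0$ this term is at most $h$, so (A.8) applies. After $O(L)$ inner steps the error is at most
$$c_1h^{1+\alpha}/2+\eta/8\le\max(c_1h^{1+\alpha},\eta/4).$$
Thus $h$ always bounds the error.

Until $h$ reaches $\eta/4$, each round raises $c_1^{1/\alpha}h$ to the power $1+\alpha$, starting from $1/3$. The loop ends within $t$ rounds once $(1+\alpha)^t\ge\log(4/\eta)$. □

### Proof of Theorem 3.5

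For $\alpha=0$, the last iterate is supported on retained covariates. It is within $\eta/4$ of $\beta_0$ by Theorem 3.4, so its support contains $S$.

Let $\alpha>0$. We may replace $\alpha$ by $\min(\alpha,1)$. Take $R$ to be a large multiple of $L/\log L$, and $M\ge\max(3k,sR)$. At most $k'=(t_0+1)RM\lesssim sL^2$ covariates are retained. Work on the event of Lemma A.2, let $\xi$ be its bound, and put $\zeta=\sqrt{k'}\,\xi$. For large $c'$ we have $\zeta\le c\eta/R$, with $c$ as small as we wish.

Let $F_l$ be the retained set after $l$ stages, and let $b_l$ be the vector fitted on it in step 1. Write
$$\Delta_l=b_l-\beta_0,\qquad x_l=\|(\beta_0)_{F_l^c}\|.$$
Suppose that $S\not\subset F_R$. Then $x_l\ge\eta$ for all $l\le R$, and we derive a contradiction.

*Step 1: geometric decay.* The map $V$ is the gradient of $b\mapsto E\int_m^{b^\top X}\Phi(t)\,dt$. This function is convex and continuously differentiable, and it is coercive by (A.5). So $V(b)_{F_l}=0$ for some $b$ supported on $F_l$, and consequently
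$$\|V(b_l)_{F_l}\|\le3\zeta. \tag{A.10}$$
Splitting $\Delta_l^\top V(b_l)$ between $F_l$ and its complement, and using (A.5), gives
$$\mu\|\Delta_l\|\min(\|\Delta_l\|,1)\le3\zeta\|\Delta_l\|+\Lambda x_l\min(\|\Delta_l\|,1).$$
Hence $x_l\le\|\Delta_l\|\lesssim x_l\le B$.

By (A.7), $H_k(b_l)$ has error at most $2\|\Delta_l\|$. Take $D$ in Lemma A.1 to be a constant that bounds this error. By (A.8), a constant number $t_0$ of marginal steps reduces it to $x_l/2$. The resulting vector is supported on $F_{l+1}$, so
$$x_{l+1}\le x_l/2. \tag{A.11}$$

*Step 2: a sharper recursion.* Let $\Gamma=E[f(0|X)XX^\top]$, and let $\Gamma^\circ$ be its off-diagonal part. The eigenvalues of $\Gamma$ lie between $f_0\kappa$ and a constant. The products $X_iX_j$ with $i<j$ are orthogonal and have norm at most one. Bessel's inequality therefore bounds the Frobenius norm:
$$\|\Gamma^\circ\|_F^2\le2f_1^2.$$
By (A.9),
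$$\|V(b_l)-\Gamma\Delta_l\|\lesssim x_l^{1+\alpha}. \tag{A.12}$$

Let $O=S\setminus F_{l+1}$. No member of $O$ was among the $M$ highest scorers at $b_l$. Thus
$$\|V(b_l)_O\|\le\sqrt{s/M}\,(\|V(b_l)\|+\zeta)+\zeta\lesssim x_l/\sqrt R.$$
For $j\in O$ we have $(\Gamma\Delta_l)_j=-\Gamma_{jj}\beta_{0j}+(\Gamma^\circ\Delta_l)_j$. Put $u_l=\Delta_l/\|\Delta_l\|$. With (A.11) and (A.12), we obtain
$$\frac{x_{l+1}}{x_l}\lesssim\|\Gamma^\circ u_l\|+R^{-1/2}+2^{-\alpha l}. \tag{A.13}$$

*Step 3: the directions are nearly orthogonal.* For $l<i$, the vector $\Delta_l-\Delta_i$ is supported on $F_i$. By (A.5) and (A.10),
$$|\Delta_l^\top V(b_i)|\le|\Delta_i^\top V(b_i)|+3\zeta\|\Delta_l-\Delta_i\|\lesssim x_i^2+\zeta x_l.$$
Using (A.12) and then (A.11),
$$|u_l^\top\Gamma u_i|\lesssim\frac{x_i}{x_l}+\frac\zeta{x_i}+x_i^\alpha\lesssim2^{-\alpha(i-l)}+\frac1R.$$
Let $U$ have columns $u_0,\dots,u_{R-1}$. The symmetric matrix $U^\top\Gamma U$ has bounded absolute row sums, so $\|U\|_{\rm op}\lesssim1$. Therefore
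$$\sum_{l<R}\|\Gamma^\circ u_l\|^2\le\|\Gamma^\circ\|_F^2\,\|U\|_{\rm op}^2\lesssim1.$$

The average over $l<R$ of the right side of (A.13) is now $O(R^{-1/2})$. The inequality of arithmetic and geometric means gives $x_R\le B(c_2/\sqrt R)^R$ for a constant $c_2$. This is less than $\eta$ when $R$ is a large multiple of $L/\log L$, which contradicts $x_R\ge\eta$. □
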